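# SHARP LIMITS OF STRONG KARUSH–KUHN–TUCKER CONDITIONS UNDER GUIGNARD REGULARITY FOR MULTIOBJECTIVE SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which tangential subdifferentials of the objectives the generalized Guignard condition guarantees strong Karush–Kuhn–Tucker (KKT) conditions at efficient solutions. Suppose that the data are Hadamard directionally differentiable or suitably quasiconvex at the solution, and that the usual closedness condition holds. Then the directional derivatives of the objectives need not be linear. It suffices that their common zero set be convex, and no weaker condition on these derivatives suffices. For $m$ objectives on $\mathbb R^n$ that are finite maxima of $C^2$ functions, almost every linear perturbation satisfies this condition everywhere if $2m>3(n-1)$, and makes closedness unnecessary if $m\ge 2n$. For $n\ge3$, both bounds are shown to be sharp by examples whose constraints depend on the perturbation.

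**Mathematics Subject Classification.** 90C29, 90C34, 90C46.

*Keywords and phrases:* Multiobjective semi-infinite programming, efficient solution, strong KKT conditions, Guignard regularity condition, tangential subdifferential.

## 1. Introduction

In multiobjective semi-infinite programming (MSIP), finitely many objectives are minimized subject to an arbitrary family of inequalities. A KKT condition for such a problem is called strong if every objective receives a positive multiplier. For differentiable problems with finitely many constraints, Maeda [9] derived strong KKT conditions from a generalized Guignard regularity condition (GGRC). Directionally differentiable problems were treated in [1, 11], locally Lipschitz problems in [2, 8], and Lipschitz MSIP in [5]. The weakest conditions on the constraints that serve all smooth objectives were found in [3] for one objective and in [4, 15] for several.

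The tangential subdifferential [10, 12] was applied to strong KKT conditions for MSIP by Tung [16], who proved two results on efficient solutions. Proposition 3.10 of [16] allows nonsmooth objectives. It needs the more restrictive generalized Abadie condition (GARC), together with either a condition (C1) on the objectives or a closedness condition (C2). Proposition 3.14 of [16] works with (GGRC), (C2) and quasiconvexity, but it requires every objective to have a linear directional derivative. Some restriction is needed here: (GGRC) convexifies tangent cones, and nonnegativity of a sublinear function does not pass to convex hulls. The earlier results under (GGRC) that we know avoid this difficulty by assuming linearity or concavity of the individual derivatives.

In this paper, we find the exact restriction. Let $Z$ be the cone on which the directional derivatives of all $m$ objectives vanish.

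- For Hadamard directionally differentiable or suitably quasiconvex data, (GGRC) and (C2) give strong KKT conditions whenever $Z$ is convex. This covers linear derivatives, where $Z$ is a subspace, and (C1), where $Z=\{0\}$. Every family of subdifferentials with nonconvex $Z$ admits a counterexample. Without (C2), the exact condition is (C1), apart from a trivial case (Propositions 3.3 and 3.6).
- If the objectives are Hadamard directionally differentiable and the constraints are merely tangentially convex, these sufficient conditions remain valid exactly when $\min\{m,n\}\le2$ (Proposition 3.7 and Example 3.8).
- For finite maxima of $C^2$ functions and $n\ge3$, we find how many objectives make almost every linear perturbation obey the multiplier rule at all points and for all admissible constraints. The answer is $2m>3(n-1)$ with (C2), and $m\ge2n$ without it (Propositions 4.1 and 4.2).

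Section 2 collects the tools. Section 3 contains the optimality conditions and their converses. Section 4 gives the bounds on $m$ and shows that convexity of $Z$ is coNP-hard to decide.

## 2. Preliminaries

The space $\mathbb R^n$ is Euclidean, with standard basis $e_1,\dots,e_n$. Inequalities between vectors are componentwise. For $S\subseteq\mathbb R^n$, we write $\operatorname{cl}S$ for its closure, $\operatorname{co}S$ for its convex hull, and $\operatorname{cone}S$ for the smallest convex cone containing $S\cup\{0\}$. Put
$$S^-=\{d\mid\langle x,d\rangle\le0\ \ \forall x\in S\},\qquad S^s=\{d\mid\langle x,d\rangle<0\ \ \forall x\in S\}.$$
The definition of $S^s$ printed in [16] exempts $x=0$, but the proofs there use the form above. The contingent cone of $S$ at $\bar x\in S$ is
$$T(S,\bar x)=\{d\mid\exists\tau_k\downarrow0,\ \exists d_k\to d,\ \bar x+\tau_kd_k\in S\}.$$

**Definition 2.1** ([10, 12, 16])**.** Let $\phi:\mathbb R^n\to\mathbb R$ and $\phi'(\bar x,d):=\lim_{\tau\downarrow0}(\phi(\bar x+\tau d)-\phi(\bar x))/\tau$.

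(i) $\phi$ is *tangentially convex* at $\bar x$ if $\phi'(\bar x,\cdot)$ exists and is finite and convex. This function is then the support function of a nonempty compact convex set $\partial^T\phi(\bar x)$, the *tangential subdifferential*.

(ii) $\phi$ is *Hadamard directionally differentiable* at $\bar x$ if, for every $d$, the quotient $(\phi(\bar x+\tau d')-\phi(\bar x))/\tau$ has a finite limit as $\tau\downarrow0$ and $d'\to d$.

(iii) $\phi$ is *quasiconvex at* $\bar x$ if $\phi(x)\le\phi(\bar x)$ implies $\phi\le\phi(\bar x)$ on the segment $[\bar x,x]$.

Every locally Lipschitz, directionally differentiable function satisfies (ii).

**Lemma 2.2.** *Let $\phi$ be Hadamard directionally differentiable or quasiconvex at $\bar x\in S$, and let $\phi'(\bar x,\cdot)$ exist and be continuous. If $\phi\le\phi(\bar x)$ on $S$ near $\bar x$, then $\phi'(\bar x,\cdot)\le0$ on $T(S,\bar x)$.*

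*Proof.* Let $\bar x+\tau_kd_k\in S$ with $\tau_k\downarrow0$ and $d_k\to d$. In the first case, pass to the limit in the difference quotients. In the second, $\phi'(\bar x,d_k)\le0$ for large $k$, and continuity applies. □

**Lemma 2.3** ([13])**.**

(i) *If $S$ is compact, so is $\operatorname{co}S$. If also $0\notin\operatorname{co}S$, then $\operatorname{cone}S$ is closed.*

(ii) *A compact convex set is the convex hull of its extreme points.*

(iii) *A nonzero closed convex cone that is pointed, i.e., contains no line, is generated by a compact section lying in a hyperplane that misses $0$.*

(iv) *The polar of a finitely generated cone is finitely generated.*

**Lemma 2.4** (Whitney; see [7, Theorem 2.29])**.** *Every closed subset of $\mathbb R^n$ is the zero set of a nonnegative $C^\infty$ function.*

## 3. Strong KKT optimality conditions

Let $I=\{1,\dots,m\}$, let $T$ be any index set, and consider
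$$\text{(P)}\qquad \min\nolimits_{\mathbb R^m_+}f(x)=(f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g_t(x)\le0,\ t\in T,$$
with feasible set $\Omega\subseteq\mathbb R^n$. A point $\bar x\in\Omega$ is *efficient* if no $x\in\Omega$ satisfies $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$. We write $\bar x\in\mathrm{LE(P)}$ if this holds for $x$ near $\bar x$. Put $T(\bar x)=\{t\mid g_t(\bar x)=0\}$ and
$$Q^i=\{x\in\Omega\mid f_j(x)\le f_j(\bar x)\ \ \forall j\ne i\}.$$

**Definition 3.1.** We consider the following assumptions at $\bar x\in\Omega$.

- (A1) All $f_i$ and $g_t$ are tangentially convex, and all $f_i$ are Hadamard directionally differentiable.
- (A2) All $f_i$ and $g_t$ are tangentially convex.
- (A3) Assumption (A2) holds and, for every $i\in I$, each of the functions $-f_i$, $f_j$ $(j\ne i)$ and $g_t$ $(t\in T(\bar x))$ is Hadamard directionally differentiable or quasiconvex at $\bar x$.

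The first two assumptions come from [16]. The third holds for locally Lipschitz tangentially convex data, and also under the hypotheses of [16, Proposition 3.14].

Under (A2), set $p_i=f_i'(\bar x,\cdot)$, $p=(p_1,\dots,p_m)$, $A_i=\partial^Tf_i(\bar x)$, and
$$N=\operatorname{cone}\bigcup_{t\in T(\bar x)}\partial^Tg_t(\bar x),\qquad K=\{d\mid p(d)\le0\},\qquad Z=\{d\mid p(d)=0\},\qquad L=K\cap N^-.$$
The KKT inclusion, with finitely many nonzero multipliers on active constraints, reads
$$0\in\sum_{i=1}^m\alpha_iA_i+N,\qquad\alpha\in\mathbb R^m_+.\tag{3.1}$$
The *strong KKT condition* is (3.1) with all $\alpha_i>0$. The conditions of [16] take the form
$$\text{(GARC)}:\ L\subseteq\bigcap_{i\in I}T(Q^i,\bar x),\qquad\qquad\text{(GGRC)}:\ L\subseteq\bigcap_{i\in I}\operatorname{cl}\operatorname{co}T(Q^i,\bar x),$$
$$\text{(C1)}:\ K\setminus\{0\}\subseteq\bigcup_{i\in I}A_i^s,\quad\text{that is, } Z=\{0\},$$
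$$\text{(C2)}:\ D_i:=A_i+\operatorname{cone}\bigcup_{j\ne i}A_j+N\ \text{ is closed for every }i\in I.$$
We add the condition
$$\text{(C3)}:\ Z\text{ is convex}.$$
Finally, let $I_0=\{i\in I\mid p_i=0\text{ on }\operatorname{co}Z\}$. Then (C3) is equivalent to $I_0=I$.

### 3.1. Optimality conditions under (GGRC)

For a closed convex cone $H$, put $L_H=K\cap H$ and
$$E_i(H)=\{d\in H\mid p_i(d)\ge0,\ p_j(d)\le0\ \ \forall j\ne i\},\qquad F_i(H)=\{d\in L_H\mid p_i(d)=0\}.$$

**Lemma 3.2.**

(i) *For every $i\in I$, one has $L_H\cap\operatorname{cl}\operatorname{co}E_i(H)\subseteq\operatorname{cl}\operatorname{co}F_i(H)$.*

(ii) *If $L_H\subseteq\operatorname{cl}\operatorname{co}F_i(H)$ for all $i\in I$, then $L_H=\operatorname{co}(L_H\cap Z)$.*

*Proof.* We abbreviate the sets to $E_i$ and $F_i$.

(i) Let $d\in L_H\setminus\operatorname{cl}\operatorname{co}F_i$. Then $p_i(d)<0$, and separation gives $u\in F_i^-$ with $\langle u,d\rangle>0$. Take $y\in E_i$. The continuous function $s\mapsto p_i(y+sd)$ is nonnegative at $0$, and it is at most $p_i(y)+sp_i(d)$ for $s\ge0$. Hence it vanishes at some $s\ge0$. By sublinearity of the other $p_j$, we have $y+sd\in F_i$. Therefore
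$$\langle u,y\rangle=\langle u,y+sd\rangle-s\langle u,d\rangle\le0.$$
Thus $u\in E_i^-$, and $d\notin\operatorname{cl}\operatorname{co}E_i$.

(ii) Let $V=L_H\cap(-L_H)$. For $v\in V$ and any $d$,
$$p(d+v)\le p(d)+p(v)\le p(d)\le p(d+v)+p(-v)\le p(d+v).\tag{3.2}$$
So $V\subseteq L_H\cap Z$, and the sets $L_H$, $F_i$ and $Z$ are invariant under translations by $V$. Passing to $V^\perp$, we may assume that $L_H$ is pointed. The case $L_H=\{0\}$ is clear.

Otherwise, let $B$ be a compact section as in Lemma 2.3(iii). By Lemma 2.3(i), the cone $\operatorname{co}F_i=\operatorname{cone}(F_i\cap B)$ is closed. The hypothesis therefore gives $B=\operatorname{co}(F_i\cap B)$, so every extreme point of $B$ lies in $F_i$. This holds for all $i$, hence every extreme point of $B$ lies in $Z$. Lemma 2.3(ii) yields $L_H\subseteq\operatorname{co}(L_H\cap Z)$. The reverse inclusion follows from the convexity of $L_H$. □

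**Proposition 3.3.** *Let $\bar x\in\mathrm{LE(P)}$ satisfy* (A3) *and* (GGRC)*. Then $L=\operatorname{co}(L\cap Z)$. Moreover:*

(i) *If* (C1) *holds, then the strong KKT condition holds.*

(ii) *If* (C2) *holds, then* (3.1) *has a solution with $\alpha_i>0$ for all $i\in I_0$. In particular,* (C2) *and* (C3) *imply the strong KKT condition.*

*Proof.* Local efficiency gives $f_i\ge f_i(\bar x)$ on $Q^i$ near $\bar x$. Apply Lemma 2.2 on $Q^i$ to $-f_i$, to $f_j$ for $j\ne i$, and to the active constraints. We obtain
$$T(Q^i,\bar x)\subseteq E_i(N^-).\tag{3.3}$$
By (GGRC) and Lemma 3.2, $L=\operatorname{co}(L\cap Z)$. The rest of the proof uses only the inclusion $L\subseteq\operatorname{co}Z$.

(i) Here $L=\{0\}$. The convex cone $\operatorname{cone}\bigcup_iA_i+N$ has polar $L$. It is therefore dense in $\mathbb R^n$ and, being convex, equals $\mathbb R^n$. Choose $a_i\in A_i$. Then $-\sum_ia_i\in\sum_i\beta_iA_i+N$ for some $\beta\ge0$. Since the $A_i$ are convex, (3.1) holds with $\alpha_i=1+\beta_i$.

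(ii) Let $i\in I_0$ and suppose that $0\notin D_i$. As $D_i$ is closed and convex, there is $d$ with $\sup_{a\in D_i}\langle a,d\rangle<0$. This forces $d\in N^-$, $p_j(d)\le0$ for $j\ne i$, and $p_i(d)<0$. Thus $d\in L\subseteq\operatorname{co}Z$, which contradicts $i\in I_0$. So $0\in D_i$ for every $i\in I_0$. Adding these inclusions, as in [16], gives the multipliers. □

Part (ii) contains [16, Proposition 3.14], because $Z$ is a subspace when $p$ is linear. The proof of (i) also shows that, under (A3) and (C1), conditions (GGRC) and (GARC) coincide at locally efficient solutions. Under (C3), they can differ.

**Example 3.4.** Let $n=3$, $\bar x=0$, $T=[0,1]$ and
$$f_1(x)=x_3+\max\{0,-x_1,-x_2\},\qquad f_2(x)=x_3,\qquad g_t(x)=tx_1x_2-(1-t)x_3.$$
Then $\Omega=\{x\mid x_1x_2\le0,\ x_3\ge0\}$, and $\bar x$ is efficient because $f\ge0$ on $\Omega$. We have $L=Z=\mathbb R^2_+\times\{0\}$, and the sets $D_i$ are polyhedral. Both sets $Q^i$ contain $\mathbb R_+e_1\cup\mathbb R_+e_2$, so (GGRC) holds. Proposition 3.3(ii) applies, and indeed $\alpha=(1,1)$ solves (3.1).

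On the other hand, $e_1+e_2\in L\setminus T(\Omega,\bar x)$ and $p_1$ is not linear. Hence neither Proposition 3.10 nor Proposition 3.14 of [16] applies.

### 3.2. Exactness of the conditions on the objectives

Call $z\in Z\setminus\{0\}$ *realizable* if, for each $i\in I$, there is an arc $\gamma(s)=\bar x+sz+s^2u$ such that, for all small $s>0$, either $f(\gamma(s))=f(\bar x)$, or
$$f_i(\gamma(s))>f_i(\bar x)\quad\text{and}\quad f_j(\gamma(s))\le f_j(\bar x)\ \ \forall j\ne i.$$

**Lemma 3.5.** *Let $f_1,\dots,f_m$ be tangentially convex at $\bar x$.*

(i) *Let $z_1,\dots,z_r$ be realizable, and put $d=z_1+\dots+z_r$. There are finitely many $C^\infty$ constraints for which $\bar x$ is efficient,* (GGRC) *and* (C2) *hold, and every solution of* (3.1) *has $\alpha_i=0$ whenever $p_i(d)<0$.*

(ii) *Let $z_1$ be realizable. There is a family of $C^\infty$ constraints for which $\bar x$ is efficient,* (GARC) *holds, and every solution of* (3.1) *satisfies $0\in\sum_i\alpha_iA_i$.*

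*If all the arcs have $u=0$, the constraints can also be chosen quasiconvex at $\bar x$.*

*Proof.* In case (ii), put $r=1$. Let $H=\operatorname{cone}\{z_1,\dots,z_r\}$, so that $H\subseteq K$. In case (i), let $G$ be a finite set generating $H^-$. In case (ii), let $G$ be the closed ball with center $-z_1$ and radius $\|z_1\|$, so that
$$\operatorname{cone}G=\{a\mid\langle a,z_1\rangle<0\}\cup\{0\}.$$
In both cases, $G$ is compact and $G^-=H$.

Let $S$ be the union of the $mr$ arcs, restricted to $0\le s\le s_0$. Take $s_0>0$ so small that their defining properties hold and $\|\gamma(s)-\bar x\|\ge s\|z_\nu\|/2$ on each arc with direction $z_\nu$. For $a\in G$, we have $\langle a,\gamma(s)-\bar x\rangle\le s^2\|a\|\|u\|$. Hence there is $c\ge0$ such that all the functions
$$g_a(x)=\langle a,x-\bar x\rangle-c\|x-\bar x\|^2,\qquad a\in G,$$
are nonpositive on $S$. Add a $C^\infty$ constraint $g_*$ that is nonnegative and has zero set $S$. Since $\nabla g_*(\bar x)=0$, we get
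$$\Omega=S,\qquad N=\operatorname{cone}G,\qquad L=H.$$

At each point of $S$, either $f=f(\bar x)$ or some objective exceeds its value at $\bar x$. So $\bar x$ is efficient. The arc attached to $(z_\nu,i)$ lies in $Q^i$, whence $z_\nu\in T(Q^i,\bar x)$ for all $\nu$ and $i$. This proves (GGRC), and also (GARC) when $r=1$.

In case (i), $H\subseteq K$ gives $A_j\subseteq H^-=N$ for all $j$. Thus $D_i=A_i+N$, which is closed. Pairing (3.1) with $d$ yields $\sum_i\alpha_ip_i(d)\ge0$. Every term is nonpositive, so every term vanishes.

In case (ii), let $0=\sum_i\alpha_ia_i+a$ with $a_i\in A_i$ and $a\in N$. Since $\langle a_i,z_1\rangle\le0$, we have $\langle a,z_1\rangle\ge0$. This forces $a=0$.

Finally, if all $u=0$, take $c=0$. Then each $g_a$ is affine, and $g_*$ is quasiconvex at $\bar x$ because $S$ is star-shaped about $\bar x$. □

**Proposition 3.6.** *Fix nonempty compact convex sets $A_1,\dots,A_m\subset\mathbb R^n$. Let $\mathcal P$ be the class of problems* (P) *with a point $\bar x\in\mathrm{LE(P)}$ at which* (A3) *and* (GGRC) *hold and $\partial^Tf_i(\bar x)=A_i$ for all $i$.*

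(i) *The strong KKT condition holds for all members of $\mathcal P$ satisfying* (C2) *if and only if* (C3) *holds. If* (C3) *fails, there is such a member, with finitely many smooth constraints, in which* (3.1) *forces $\alpha_i=0$ for all $i\notin I_0$.*

(ii) *The strong KKT condition holds for all members of $\mathcal P$ if and only if either* (C1) *holds or $0\in\sum_i\alpha_iA_i$ for some $\alpha\in\operatorname{int}\mathbb R^m_+$. The same equivalence holds with* (GARC) *in place of* (GGRC)*.*

*The counterexamples can be chosen to satisfy the quasiconvexity hypotheses of* [16, Proposition 3.14].

*Proof.* Sufficiency follows from Proposition 3.3 and from $0\in N$.

For necessity, let $\bar x=0$ and let $f_i=p_i$ be the support function of $A_i$. The functions $\pm f_i$ are Lipschitz. They are quasiconvex at $0$ by positive homogeneity. Every $z\in Z\setminus\{0\}$ is realizable with $u=0$.

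(i) Since $\operatorname{co}Z\subseteq K$, for each $i\notin I_0$ there is a finite sum $d^i$ of nonzero elements of $Z$ with $p_i(d^i)<0$. Then $d=\sum_{i\notin I_0}d^i$ satisfies $p_i(d)\le p_i(d^i)<0$ for all $i\notin I_0$. Apply Lemma 3.5(i).

(ii) If both alternatives fail, apply Lemma 3.5(ii) to any $z_1\in Z\setminus\{0\}$. □

### 3.3. Arbitrary tangentially convex constraints

Under (A1), inclusion (3.3) may fail, because the constraints need not be Hadamard directionally differentiable. Whether (GGRC) can replace (GARC) in [16, Proposition 3.10(i)] then depends on the dimensions.

**Proposition 3.7.** *Let $\min\{m,n\}\le2$, and let $\bar x\in\mathrm{LE(P)}$ satisfy* (A1) *and* (GGRC)*. If* (C1) *holds, or if* (C2) *and* (C3) *hold, then the strong KKT condition holds.*

*Proof.* In both cases, $Z$ is a closed convex cone. Lemma 2.2 gives $T(Q^i,\bar x)\subseteq E_i(\mathbb R^n)$. Write $F_i=F_i(\mathbb R^n)$. By (GGRC) and Lemma 3.2(i), $L\subseteq\bigcap_i\operatorname{cl}\operatorname{co}F_i$. In view of the proof of Proposition 3.3, it suffices to show that
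$$\bigcap_{i\in I}\operatorname{cl}\operatorname{co}F_i\subseteq Z.\tag{3.4}$$
By (3.2), we may assume that $K$ is pointed. This reduction does not increase $n$. If $m=1$, then $F_1=Z$ and (3.4) is clear.

*Case $n\le2$.* Write $K=\operatorname{cone}\{u,v\}$, and let $d=\lambda u+\mu v\in K\setminus Z$ with $\lambda,\mu\ge0$. Since $Z$ is a convex cone, we may assume that $\lambda>0$ and $u\notin Z$. Choose $i$ with $p_i(u)<0$. Then $p_i(\lambda'u+\mu'v)<0$ whenever $\lambda'>0$ and $\mu'\ge0$. So $F_i$ is either $\{0\}$ or $\mathbb R_+v$, and $d\notin F_i=\operatorname{cl}\operatorname{co}F_i$.

*Case $m=2$, $n\ge3$.* We show that $F_1=Z$ or $F_2=Z$, which implies (3.4). Suppose instead that there are $a\in F_1\setminus Z$ and $b\in F_2\setminus Z$. Put $c=a+b$ and $\rho=\max\{p_1,p_2\}$. Then $\rho(c)<0$, $F_1\cup F_2=\rho^{-1}(0)$ and $F_1\cap F_2=Z$. The function $\rho$ is Lipschitz, and
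$$\rho(y+s'c)\le\rho(y+sc)+(s'-s)\rho(c)\qquad\text{for } s'>s.$$
Hence each line parallel to $c$ meets $\rho^{-1}(0)$ in exactly one point, which depends continuously on the line. So the orthogonal projection $\pi:\rho^{-1}(0)\to c^\perp$ is a homeomorphism.

The convex cone $\Gamma=\pi(Z)$ is pointed. Indeed, let $z,z'\in Z$ and $\pi(z)=-\pi(z')$. Then $z+z'\in Z$ projects to $0$, so $z+z'=0$, and $z=0$ because $K$ is pointed.

It follows that $c^\perp\setminus\Gamma$ is connected. If $\Gamma=\{0\}$, this holds because $\dim c^\perp\ge2$. If $0\ne w\in\Gamma$, the set $c^\perp\setminus\Gamma$ is star-shaped about $-w$, since $(1-\lambda)y-\lambda w\in\Gamma$ with $0\le\lambda<1$ implies $y\in\Gamma$.

Thus $\rho^{-1}(0)\setminus Z$ is connected. But it is the disjoint union of the nonempty relatively closed sets $F_1\setminus Z$ and $F_2\setminus Z$, a contradiction. □

The next example rules out all the remaining dimensions.

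**Example 3.8.** *Let $m,n\ge3$ and $0<\beta<1$. There is a problem with sublinear objectives and one locally $\beta$-Hölder constraint in which $0$ is efficient and* (A1), (GGRC), (C1), (C2) *all hold, but* (3.1) *forces $\alpha=0$.*

Choose $0<\theta_1<\dots<\theta_m<\pi/2$ and put
$$f_i(x)=|x_1|\cos\theta_i+\|(x_2,\dots,x_{n-1})\|\sin\theta_i-x_n.$$
At $\bar x=0$, we have $p=f$. Any three of the vectors $(\cos\theta_i,\sin\theta_i,-1)$ are linearly independent. Hence $Z=\{0\}$, which is (C1).

Fix $\kappa\in(1,1/\beta)$, and set
$$v_i^\pm=e_n\pm(e_1\cos\theta_i+e_2\sin\theta_i),\qquad\gamma_i^\pm(s)=sv_i^\pm-s^\kappa e_n.$$
Then
$$f_j(\gamma_i^\pm(s))=s(\cos(\theta_i-\theta_j)-1)+s^\kappa.$$
For a small $s_0$ and $0<s\le s_0$, this is positive if $j=i$ and negative otherwise. Let $S$ be the union of the $2m$ arcs $\gamma_i^\pm([0,s_0])$, and define the constraint $g$ by
$$q(x)=\operatorname{dist}(x,\mathbb R_+e_n),\qquad g(x)=\min\{q(x)+\|x\|^2,\ \operatorname{dist}(x,S)^\beta\}.$$
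Then $\Omega=S$, the origin is efficient, and $v_i^\pm\in T(Q^i,0)$.

For each $d\ne0$, there is $c>0$ with $\operatorname{dist}(\tau d,S)\ge c\tau^\kappa$ for small $\tau>0$. To see this, consider one arc, with tangent vector $v$. If $d\notin\mathbb R_+v$, then $d$ is outside the contingent cone of the arc, and the distance is at least a positive multiple of $\tau$. Otherwise, rescale so that $d=v$. The linear independence of $v$ and $e_n$ gives $c'>0$ with
$$\|(\tau-s)v+s^\kappa e_n\|\ge c'(|\tau-s|+s^\kappa)\ge c'(\tau/2)^\kappa\qquad(s\ge0,\ 0<\tau\le1).$$

Since $\kappa\beta<1$, it follows that $g(\tau d)=\tau q(d)+\tau^2\|d\|^2$ for small $\tau$. So $g'(0,\cdot)=q$, which is sublinear, and (A1) holds. Moreover,
$$N=\{a\mid a_n\le0\},\qquad L=\mathbb R_+e_n.$$
As $e_n=(v_i^++v_i^-)/2$, condition (GGRC) holds. Every element of every $A_j$ has last coordinate $-1$. Hence $D_i=\{a\mid a_n\le-1\}$ is closed, and (3.1) forces $\alpha=0$.

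## 4. Regularity conditions on the objectives

We now ask when (C1) and (C3) hold at all points simultaneously. As in [14], genericity refers to linear perturbations:
$$f^\Theta(x)=f(x)+\Theta x,\qquad\Theta\in\mathbb R^{m\times n}.$$
For smooth $f$, condition (C1) says that $f$ is an immersion at $\bar x$. Accordingly, part (ii) of Proposition 4.1 follows the dimension count in Whitney's immersion theorem, and part (ii) of Proposition 4.2 builds on his cross-cap singularity [17]. Condition (C3) leads to a lower threshold.

**Proposition 4.1.** *Let $n\ge2$, and let each $f_i$ be the maximum of finitely many $C^2$ functions on $\mathbb R^n$. For Lebesgue almost every $\Theta$, the following hold.*

(i) *If $2m>3(n-1)$, then $f^\Theta$ satisfies* (C3) *at every point. Hence, for any constraints, the strong KKT condition holds at each locally efficient solution satisfying* (A3), (GGRC) *and* (C2)*.*

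(ii) *If $m\ge2n$, then $f^\Theta$ satisfies* (C1) *at every point. Hence the same conclusion holds without* (C2)*.*

*Proof.* Write $f_i=\max_l\phi_{il}$, and call each map $\Phi=(\phi_{1l_1},\dots,\phi_{ml_m})$ a selection. The derivative $f_i'(x,d)$ is the maximum of $\langle\nabla\phi_{il}(x),d\rangle$ over the indices $l$ active at $x$. So for each $(x,d)$, there is a selection with $f'(x,d)=D\Phi(x)d$. Moreover, $f'(x,\cdot)$ is linear unless $x$ lies in one of the finitely many $C^2$ hypersurfaces
$$\Sigma=\{x\mid\phi_{il}(x)=\phi_{il'}(x),\ \nabla\phi_{il}(x)\ne\nabla\phi_{il'}(x)\}.$$

(i) Suppose that (C3) fails for $f^\Theta$ at $x$. Then $x$ lies in some $\Sigma$. Every cone that contains $0$ and lies in a line is convex. Hence there are linearly independent unit vectors $z_1,z_2$ and selections $\Phi_1,\Phi_2$ with
$$(D\Phi_1(x)+\Theta)z_1=0,\qquad(D\Phi_2(x)+\Theta)z_2=0.\tag{4.1}$$
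Fix $\Sigma$, $\Phi_1$ and $\Phi_2$. The variables $(x,z_1,z_2,\Theta)$ range over a manifold of dimension $3(n-1)+mn$. The $2m$ equations (4.1) are of class $C^1$. Their derivative in $\Theta$ is surjective, because $z_1$ and $z_2$ are independent. The solutions therefore form a $C^1$ manifold, possibly empty, of dimension
$$mn+3(n-1)-2m<mn.$$
Its projection to $\mathbb R^{m\times n}$ has measure zero, and there are only finitely many choices of $(\Sigma,\Phi_1,\Phi_2)$.

(ii) Failure of (C1) gives $(D\Phi(x)+\Theta)z=0$ for some $x\in\mathbb R^n$, some unit vector $z$ and some selection $\Phi$. The same argument applies, now with dimension $mn+(2n-1)-m<mn$.

The assertions on multipliers follow from Proposition 3.3. □

Below these thresholds, the multiplier rule itself can fail for an open set of perturbations.

**Proposition 4.2.** *Let $n\ge3$. In each of the following cases, there are strongly convex objectives $f_1,\dots,f_m$, each the maximum of at most two quadratic polynomials, such that the stated conclusion holds for every $\Theta$ near $0$.*

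(i) *If $2m\le3(n-1)$, there are finitely many $C^\infty$ constraints and an efficient solution for $f^\Theta$ at which* (GGRC) *and* (C2) *hold, but* (3.1) *forces $\alpha=0$.*

(ii) *If $m\le2n-1$, there are $C^\infty$ constraints and an efficient solution for $f^\Theta$ at which* (GARC) *holds, but* (3.1) *forces $\alpha=0$.*

*The constraints and the solution depend on $\Theta$.*

*Proof.* Put $k=n-1\ge2$ and $r=\max\{m-k,0\}$. Write $x=(y,h)\in\mathbb R^k\times\mathbb R$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^k$. Choose distinct points $v_1,\dots,v_m$ of the simplex $\operatorname{co}\{e_1,\dots,e_k\}\subset\mathbb R^k$, with $v_i=e_i$ for $i\le\min\{m,k\}$. Thus $\langle v_i,\mathbf 1\rangle=1$ and $\|v_i\|\le1$. Fix $\varepsilon>0$ with $4\varepsilon\le\|v_i-v_j\|^2$ for all $i\ne j$, and define
$$f_i(x)=\langle v_i,y\rangle+\delta|h|+R_i(x),\qquad R_i(x)=M\|x\|^2-\|v_i\|^2h^2+\varepsilon\psi_i(x).$$
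Here $\psi_i=0$ for $i\le k$, and the remaining data are as follows.

- In case (i), we have $2r\le k$. Take $\delta=1$ and $\psi_{k+j}=hy_j+\frac12y_{r+j}^2$ for $1\le j\le r$.
- In case (ii), we have $r\le k+1$. Take $\delta=0$ and $\psi_{k+j}=hy_j$ for $1\le j\le\min\{r,k\}$. If $r=k+1$, take $\psi_{2k+1}=h^2$.

Choose $M$ so large that all the quadratic forms $R_i$ are positive definite.

*Step 1: zero directions in case (i).* We seek $\bar x=(y,0)$ and $z_\pm=(w_\pm,\pm1)$ with $(f^\Theta)'(\bar x,z_\pm)=0$. These are the $2m$ polynomial equations
$$\langle v_i,w_\pm\rangle+1+2M\langle y,w_\pm\rangle+\varepsilon D\psi_i(\bar x)z_\pm+(\Theta z_\pm)_i=0.$$
For $\Theta=0$, a solution is $y=0$, $w_\pm=-\mathbf 1$. Linearize there in $(y,w_+,w_-)$, denote increments by dots, and substitute $\omega_\pm=\dot w_\pm-2M\langle\dot y,\mathbf 1\rangle\mathbf 1$. The components of the linearization become
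$$(\omega_\pm)_i\quad(i\le k),\qquad\langle v_{k+j},\omega_\pm\rangle+\varepsilon(\pm\dot y_j-\dot y_{r+j})\quad(1\le j\le r).$$
This map is onto $\mathbb R^{2m}$: first choose $\omega_\pm$, and then the pairs $(\dot y_j,\dot y_{r+j})$. By the implicit function theorem, solutions exist for all small $\Theta$, with $\bar x\to0$ and $z_\pm\to(-\mathbf 1,\pm1)$ as $\Theta\to0$. The vector $z_++z_-$ has last coordinate $0$, so
$$(f_i^\Theta)'(\bar x,z_++z_-)\to-2\qquad\forall i\in I.\tag{4.2}$$

*Step 2: a zero direction in case (ii).* We seek $\bar x=(y,h)$ and $z=(w,1)$ with
$$\langle v_i,w\rangle+2M(\langle y,w\rangle+h)-2\|v_i\|^2h+\varepsilon D\psi_i(\bar x)z+(\Theta z)_i=0\qquad\forall i\in I.$$
For $\Theta=0$, a solution is $\bar x=0$, $w=0$. With $\omega=\dot w+2(M-1)\dot h\mathbf 1$, the linearization has the components
$$\begin{aligned}&\omega_i&&(i\le k),\\&\langle v_i,\omega\rangle+2(1-\|v_i\|^2)\dot h+\varepsilon\dot y_{i-k}&&(k<i\le2k),\\&\langle v_i,\omega\rangle+2(1-\|v_i\|^2+\varepsilon)\dot h&&(i=2k+1),\end{aligned}$$
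where only indices $i\le m$ occur. This map is onto $\mathbb R^m$: choose $\omega$, then $\dot h$, then $\dot y$. So solutions exist for all small $\Theta$, with $\bar x\to0$ and $z\to(0,1)$ as $\Theta\to0$. Furthermore,
$$(f_i^\Theta)'(\bar x,(-\mathbf 1,0))\to-1\qquad\forall i\in I.\tag{4.3}$$

*Step 3: realizability.* Let $z$ be one of the directions just found, and let $z^0$ be its limit as $\Theta\to0$. In both cases, the last coordinate of $z^0$ is $\pm1$, and $|\psi_j(z^0)|\le3/2$ for all $j$. For $i\in I$, put
$$u_i=2v_i+(2\varepsilon-\|v_i\|^2-M\|z^0\|^2)\mathbf 1,\qquad\gamma_i(s)=\bar x+sz+s^2(u_i,0).$$
Along this arc, the term $\delta|h|$ equals $\delta s$ for $s\ge0$. Since $(f^\Theta)'(\bar x,z)=0$, we obtain
$$f_j^\Theta(\gamma_i(s))-f_j^\Theta(\bar x)=s^2\big(\langle\nabla_yf_j^\Theta(\bar x),u_i\rangle+R_j(z)\big)+O(s^3).$$
As $\Theta\to0$, the coefficient of $s^2$ tends to
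$$\langle v_j,u_i\rangle+R_j(z^0)=2\varepsilon-\|v_i-v_j\|^2+\varepsilon\psi_j(z^0).$$
This number is at least $\varepsilon/2$ if $j=i$, and at most $-\varepsilon/2$ if $j\ne i$. Hence $z$ is realizable for $f^\Theta$ at $\bar x$ for all small $\Theta$.

In case (i), apply Lemma 3.5(i) to $z_+$ and $z_-$. By (4.2), every $\alpha_i$ in (3.1) vanishes. In case (ii), apply Lemma 3.5(ii) to $z$. By (4.3), the inclusion $0\in\sum_i\alpha_iA_i$ with $\alpha\ge0$ forces $\alpha=0$. □

For piecewise linear objectives, deciding either condition is hard.

**Proposition 4.3.** *Deciding* (C1) *and deciding* (C3) *at $\bar x=0$ are both coNP-hard, even if $m=n$ and each objective is the maximum of at most two linear forms with integer coefficients.*

*Proof.* Given positive integers $c_1,\dots,c_k$, it is NP-complete to decide whether $\sum_ic_i\sigma_i=0$ for some $\sigma\in\{-1,1\}^k$; see [6]. On $\mathbb R^k\times\mathbb R$, put
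$$f_i(y,h)=|y_i|-h\quad(i\le k),\qquad f_{k+1}(y,h)=\sum_{i=1}^kc_iy_i.$$
The nonzero elements of $Z$ are the positive multiples of the vectors $(\sigma,1)$, where $\sigma$ is a solution. If there is no solution, then $Z=\{0\}$, and both conditions hold. If $\sigma$ is a solution, then $(\pm\sigma,1)\in Z$ while $(0,1)\notin Z$, and both conditions fail. □

**Remark 4.4.** The exceptional set in Proposition 4.1 does not depend on the constraints, and Proposition 4.2 shows that the bounds are sharp for this uniform statement. Fewer objectives might suffice if the constraints are fixed before the perturbation is chosen. We have not determined the thresholds for that problem.
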